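# Minimum Feedback for Throughput-Optimal Relaying with a Wireless-Powered Relay

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wireless-powered relay must choose in each slot between harvesting energy and decoding data. Moradian, Ashtiani and Zhang showed that such a relay attains its maximum throughput with a one-packet data buffer, using an acknowledgment for every delivered packet. In this paper, we determine how far this feedback can be reduced when the buffer holds $m$ packets. We keep their network, with a saturated source, an ideal source–relay link, independent erasures on the other two links, and small i.i.d. harvests. We allow arbitrary coding of long packets and count instantaneous, error-free feedback reports of any length. No code exceeds their throughput. If the destination may decide when to report, that throughput is attained with $4\sigma^2/m^2$ reports per slot, and the constant $4$ is optimal as $m\to\infty$. If reports must be requested, the minimum rate is exactly $\rho/m$ for every $m$. With $o(1/m^2)$ reports per slot, the least throughput loss is asymptotically $\kappa\sigma^2/m$, the same as with no feedback. The constants $\sigma^2$, $\rho$ and $\kappa$ are explicit. Finally, when reports consume air time, we find the optimal losses with their leading constants. They are of order $1/m^2$ and $(\ln m)/m^2$ for the two kinds of reporting.

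## I. Introduction

### A. Background and contributions

A relay powered by radio waves can use an incoming signal for energy harvesting (EH) or for data decoding (DD). A time-switching receiver cannot do both at once, so the relay has to balance its two supplies.

Moradian, Ashtiani and Zhang [1] studied this balance for a source S, a relay R and a destination D. They computed the maximum throughput $\lambda^*$ of their protocol, and showed that a dynamic policy attains it while storing at most one packet [1, Props. 1 and 2]. That policy relies on acknowledgments (ACKs), from which the relay learns at once whether it holds a packet that D lacks.

We show that $\lambda^*$ cannot be improved by coding. The buffer is already as small as one packet, so the resource left to improve is the feedback. It matters in this network, because the node that must listen to it cannot decode while it harvests.

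Let the buffer hold $m$ packets. We call feedback *polled* if D reports only on request, and *triggered* if D may also report on its own initiative. Under the assumptions of Section II, and with the constants in (1) and (8), our contributions are as follows.

- We give a triggered policy that attains $\lambda^*$ with at most $4\sigma^2/m^2$ reports per slot, for every $m$. Its reports are pulses with no content. If $4$ is replaced by a smaller constant, every code loses $\Omega(1/m)$ in throughput, however long its reports are.
- We prove that polled reporting attains $\lambda^*$ if and only if its rate $f$ is at least $\rho/m$. For $1/m^2\ll f\ll 1/m$, we find the exact exponent of the loss.
- We prove that the optimal loss is $(1+o(1))\kappa\sigma^2/m$ whenever $f=o(1/m^2)$.
- We obtain the asymptotically exact loss when each report occupies the channel for a fixed time.

Table II in Section IV-C collects these results. They concern throughput. Our codes use block decoding, and we make no claim about their delay.

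### B. Related works

For wireless erasure networks with unlimited memory, cut-set rates are achievable without feedback [2]. Random linear coding with finite memory was analyzed through a queue of innovative packets in [3], [4], and its optimality for a given transmission schedule was shown in [4], [5]. Our Lemmas 1 and 3 adapt this correspondence between codes and queues. In those works the schedule is given, and feedback does not increase throughput. Here the relay chooses its schedule, and feedback helps by guiding that choice.

Adaptive scheduling of buffered relays with channel state information is studied in [6]. The air time of ACKs on a coded point-to-point link is optimized in [7]. To our knowledge, the least feedback rate with which a finite-buffer relay attains capacity has not been determined before.

Several of our tools come from control and queueing. Event-triggered and periodic sampling were compared in [8]. Mendelson and Kuang [9] track a queue to within $x$ using $O(1/x^2)$ messages per unit time, and our triggered policy uses the same idea. Centered reporting rules were proved optimal for symmetric random walks in [10]. Our lower bound must also cover asymmetric steps whose laws the relay chooses. Averaging over shifts to show that a regular open-loop schedule is best is an idea used in [11]. The functional to which we apply it is the upward truncated variation [12].

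Section II describes the model. Section III finds the feedback needed for zero loss, and Section IV finds the loss with less feedback. Section V evaluates the formulas, and Section VI concludes. Table I lists the notation.

**Table I: Parameters**

| Parameter | Explanation |
|---|---|
| $p$, $r$ | Detection probabilities of the S–D and R–D links |
| $K$, $N$ | Energy per transmission, battery size |
| $\Gamma$, $\mu$ | Harvest in an EH slot, and its mean |
| $m$ | Data buffer size in packets |
| $f$ | Reports per slot |
| $\Delta_{\rm tr}$, $\Delta_{\rm po}$ | Least throughput loss with triggered and polled reports |

## II. System Model

### A. Network scenario

The physical model is that of [1]. Each slot has two subslots, the first for S and the second for R. The S–R link is ideal. A packet from S reaches D with probability $p$, and one from R with probability $r$, where $0<p,r<1$.

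Harvests are i.i.d., with $0\le\Gamma\le K$ and mean $\mu>0$. The battery has size $N\ge2K$ and starts empty. The erasures, the harvests, the message and a random seed shared by all nodes are mutually independent. A packet has $b$ bits.

*Node S*: In each first subslot it sends any function of the message and of what it has learned. It may see everything that R knows, which covers the relay-to-source ACKs of [1].

*Node R*: At the start of a slot it selects DD and receives the source packet, or selects EH and harvests. In the second subslot it may spend $K$ energy units to send a packet. Between subslots it keeps a data buffer of $mb$ bits, initially blank. It also remembers its *control information* for free: the seed, its past harvests and decisions, and all reports. Its decisions, packets and buffer updates are arbitrary functions of the buffer, the control information and any packet being received.

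*Node D*: It can tell an erased transmission from silence. After any subslot it may send a *report*, which is any function of its observations. S and R receive the report at once and without error. In *polled* reporting, reports are sent exactly when S or R requests them, and requests are free. In *triggered* reporting, D may also report unasked.

### B. Throughput and report rate

A code conveys a uniform message of $k$ packets in $n$ slots. Throughput $\lambda$ is achievable with report rate $f$ if some sequence of codes has $n,b\to\infty$, $k/n\to\lambda$, vanishing error probability, and at most $fn+o(n)$ expected reports. Define

$$
\begin{gathered}
\alpha=\frac{\mu r}{\mu r+K(1-p)},\qquad g=\alpha(1-p),\qquad \lambda^*=p+g,\\
s=p+1-r,\qquad \sigma^2=sg,\qquad \rho=\alpha+\frac gr .
\end{gathered}\tag{1}
$$

Here $\alpha$ and $\lambda^*$ are the optimal DD probability and throughput of [1]. We put $\alpha_0=\min\{\alpha,1-\alpha\}$.

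The *loss* $\Delta(m,f)$ is $\lambda^*$ minus the supremum of achievable throughputs. A subscript indicates the kind of reporting. Both losses are nonincreasing in $f$, and $\Delta_{\rm tr}\le\Delta_{\rm po}$. In limits as $m\to\infty$, the physical parameters are fixed.

### C. Mode selection and the underlying queue

An *action* of R is a decoding, written $\mathsf d$, or a transmission, written $\mathsf t$. The *outcome* $\xi$ of a $\mathsf d$ is $1$ if D missed that source packet and $0$ otherwise. The outcome of a $\mathsf t$ is $-1$ if D receives it and $0$ otherwise. For any code, define a virtual queue, indexed by actions:

$$
Z_0=0,\qquad Z_i=\min\{m,\max\{0,Z_{i-1}+\xi_i\}\}.
$$

An *overflow* is an outcome $1$ at level $m$. An *underflow* is an outcome $-1$ at level $0$. Any other outcome $-1$ is a *useful delivery*. Let $O$, $U$ and $G$ count these three events, and let $n_{\mathsf d}$ and $n_{\mathsf t}$ count the actions. The *waste* and the *accumulated variance* are

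$$
W=\alpha O+(1-\alpha)U,\qquad V=p(1-p)\,n_{\mathsf d}+r(1-r)\,n_{\mathsf t}.
$$

A *word* is a fixed sequence of letters $\mathsf d$ and $\mathsf t$. Its outcomes are independent. For a word run from level $z$, a subscript $i$ denotes a count over its first $i$ letters. We write $X_i=\xi_1+\dots+\xi_i$ and $M_i=X_i-EX_i$. Then $M_i^2-V_i$ is a martingale, and

$$
z+X_i=Z_i+O_i-U_i. \tag{2}
$$

An *epoch* is a word run from some level up to a stopping time $\tau$. The filtration may contain side information, provided that future outcomes are independent of it. An epoch is *polled* if $\tau$ is constant.

We cut a word into *$v$-blocks* by ending each block as soon as its variance reaches $v$. Each complete block then has variance in $[v,v+\frac14]$.

## III. Throughput-Optimal Policies

### A. From codes to epochs

Let $F$ be $G$ plus the number of source packets that D receives directly. The first lemma is proved in Appendix A.

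**Lemma 1.** *For every code, $P(\text{correct decoding and }F\le k-5n/b)\le2^{-n}$.*

The next lemma turns a bound on one epoch into a bound on all codes.

**Lemma 2.** *For either kind of reporting, $\Delta=\Delta(m,f)\ge0$. Let $A,B\ge0$, and consider all epochs with bounded $\tau$, restricted to polled epochs if reporting is polled.*

*(a) If they all satisfy $EV_\tau\le A+B\,EW_\tau$, then $\sigma^2\le Af+(B+s)\Delta$.*

*(b) If they all satisfy $E\tau\le A+B\,EW_\tau$, then $\rho\le Af+(B+\rho/g)\Delta$.*

*Proof:* Each action is chosen before its outcome is drawn. Hence

$$
(1-p)En_{\mathsf d}=E[G+O+Z_{\rm end}],\qquad r\,En_{\mathsf t}=E[G+U]. \tag{3}
$$

Each mode is chosen before that slot's harvest is drawn, so $K\,En_{\mathsf t}\le\mu(n-En_{\mathsf d})$. Since $1/(1-p)=\alpha/g$ and $K/(r\mu)=(1-\alpha)/g$, we get

$$
EG+EW\le gn,\qquad EV\ge s\,EG,\qquad E[n_{\mathsf d}+n_{\mathsf t}]\ge\frac\rho g\,EG. \tag{4}
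$$

Suppose that $\lambda^*-\Delta'$ is achievable. Lemma 1 and $EF=pn+EG$ give $EG\ge(g-\Delta')n-o(n)$. By (4), $EW\le\Delta'n+o(n)$. In particular $\Delta'\ge0$.

Now condition on the message, the seed, the whole harvest sequence, and the erasures up to a report or up to time $0$. Nodes S and R learn about erasures only through reports. The actions that R will take if no further report arrives are therefore fixed, together with their subslots. They form a word, which we extend arbitrarily past the end of the code.

Whether a planned action is reached before the next report is decided before its outcome is drawn. So the actions up to the next report, or to the end of the code, form a bounded epoch. With polling, the time of the next request is also fixed, and the epoch is polled.

The expected number of epochs is at most $fn+o(n)$. Summing the hypothesis of (a) over them and using (4) gives $s(g-\Delta')\le Af+B\Delta'$. Let $\Delta'\downarrow\Delta$. Part (b) follows in the same way from the last inequality in (4). ∎

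For achievability we use *plans*. A plan assigns to each level $z$ a word and a stopping rule that depends only on the outcomes. When the rule stops, D reports the current level, and R starts the word of that level.

A letter $\mathsf d$ takes one DD slot. For a letter $\mathsf t$, the relay harvests until it has at least $K$ units, and transmits in the last of these slots. Since $\Gamma\le K$, the battery is below $K$ after each letter and never reaches $2K$. Thus no energy is blocked. Node D knows the word and detects every relay transmission, so it knows the modes and can track $Z$.

**Lemma 3.** *Suppose that under a plan, almost surely,*

$$
\limsup W/V\le\beta<\alpha_0,\qquad \limsup\,(\text{number of reports})/V\le1/v,
$$

*where $v=\infty$ is allowed. Put $\hat\sigma^2=\sigma^2/(1-\beta/\alpha_0)$. Then the plan supports every throughput below $\lambda^*-\beta\hat\sigma^2$, and its report rate is at most $\hat\sigma^2/v$. A plan without waste performs $\rho n+o(n)$ actions in $n$ slots.*

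*The hypotheses hold if every epoch of the plan has $E\tau^2<\infty$, $EW_\tau\le\beta EV_\tau$ and $EV_\tau\ge v$.*

*Proof:* The last assertion follows from the martingale strong law, since there are finitely many starting levels. By the same law, (3) holds almost surely without expectations, up to $o(n)$. No energy is blocked, so also $Kn_{\mathsf t}=\mu(n-n_{\mathsf d})+o(n)$. Therefore

$$
G+W=gn+o(n),\qquad V\le\sigma^2n+W/\alpha_0+o(n).
$$

Thus $\limsup V/n\le\hat\sigma^2$ and $\liminf F/n\ge\lambda^*-\beta\hat\sigma^2$. The claims on reports and actions follow. They also hold in expectation, because there are at most two reports and two actions per slot.

For the code we use random linear coding over $GF(2^b)$, as in [3]–[5], with coefficients drawn from the seed. Node S sends random combinations of the $k$ message symbols. On a $\mathsf d$, node R replaces its $m$ symbols by random combinations of them and the new packet. On a $\mathsf t$, it sends a random combination of its symbols. The plan does not depend on the coefficients.

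Fix erasures and harvests for which $F\ge k$. One choice of relay coefficients stores a packet exactly when $Z$ increases, and always forwards the oldest undelivered packet. It delivers the packets of $F$ distinct source slots, and $k$ of these can carry the $k$ message symbols. Hence some $k\times k$ minor of D's transfer matrix is a nonzero polynomial in the coefficients, of degree at most $k(n+2)$. By the Schwartz–Zippel lemma it vanishes with probability at most $k(n+2)2^{-b}$. Take $b\ge3\log_2n$. ∎

### B. Throughput-optimal triggered policy

Between reports, the relay can steer the mean of the queue in any way it likes. The next lemma, proved in Appendix B, shows that to first order no steering confines the queue for longer than keeping it centered.

**Lemma 4.** *Fix $w>0$. For an infinite word and a closed interval $I$ of length $wm$, let $\theta$ be the first $i$ with $X_i\notin I$. Then $EV_\theta\le(w^2/4+o(1))m^2$ as $m\to\infty$, uniformly in the word and in $I$.*

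**Proposition 1.** *For every $m\ge1$, $\Delta_{\rm tr}(m,4\sigma^2/m^2)=0$. For every fixed $0\le x<4$,*

$$
\liminf_{m\to\infty}\frac m{\sigma^2}\,\Delta_{\rm tr}\!\left(m,\frac{x\sigma^2}{m^2}\right)\ \ge\ \alpha(1-\alpha)\,\sup_{d>0}\,d\left(\frac4{(1+d)^2}-x\right)>0. \tag{5}
$$

*Hence the least triggered report rate that attains $\lambda^*$ is $(4+o(1))\sigma^2/m^2$.*

*Proof:* We first give the policy. From level $z$, write $c_i=z+EX_i$. The *centering word* has letter $i+1$ equal to $\mathsf d$ if $c_i<m/2$, and to $\mathsf t$ otherwise. Node D stops the epoch as soon as the next letter could cause waste. This happens when $Z_i=m$ and the next letter is $\mathsf d$, or when $Z_i=0$ and the next letter is $\mathsf t$.

There is no waste, so $M_i=Z_i-c_i$ for $i\le\tau$. In the first stopping case $c_\tau<m/2$, and in the second $c_\tau\ge m/2$. In both,

$$
|M_\tau|\ge m/2. \tag{6}
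$$

In particular $\tau\ge1$. Up to time $\tau$ we have $|M_i|\le m+1$, and each letter adds variance at least $\min\{p(1-p),r(1-r)\}$. Since $M_i^2-V_i$ is a martingale, the conditional mean of the remaining length of the epoch is uniformly bounded. So $\tau$ has a geometric tail, and optional stopping gives $EV_\tau=EM_\tau^2\ge m^2/4$. Lemma 3 with $\beta=0$ proves the first claim.

For the lower bound, fix $d>0$ and put $\ell=\alpha(1-\alpha)dm$. Take any epoch and let its word run forever. Divide the run into stages, ending each stage as soon as its own waste exceeds $\ell$.

Before a stage ends, it has at most $(1-\alpha)dm$ overflows and at most $\alpha dm$ underflows. By (2), its partial sums stay in an interval of length $(1+d)m$ that is determined at its start. By Lemma 4, the conditional mean of the variance accumulated in each stage is at most

$$
A=\big((1+d)^2/4+o(1)\big)m^2 .
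$$

At most $1+W_\tau/\ell$ stages begin before $\tau$, and whether a stage does so is known at its start. Therefore $EV_\tau\le A(1+EW_\tau/\ell)$. Lemma 2(a) gives $\sigma^2\le Af+(A/\ell+s)\Delta_{\rm tr}$. Substituting $f=x\sigma^2/m^2$ and letting $m\to\infty$ yields (5). ∎

**Remark 1.** The reports of this policy need no content. On hearing a pulse, R infers $Z=m$ if its next letter was $\mathsf d$, and $Z=0$ otherwise. The source does not need to hear the pulse.

### C. Throughput-optimal polled policy

**Proposition 2.** *For every $m\ge1$, $\Delta_{\rm po}(m,f)=0$ if and only if $f\ge\rho/m$.*

*Proof:* From level $z$, perform $m-z$ decodings and $z$ transmissions, and then poll. This plan has no waste and uses one report per $m$ actions. By Lemma 3 it attains $\lambda^*$ with report rate $\rho/m$.

Conversely, take any $m+1$ consecutive letters, started at any level $z$. They include more than $m-z$ decodings or more than $z$ transmissions. In the first case, an overflow occurs if every $\mathsf d$ has outcome $1$ and every $\mathsf t$ has outcome $0$. In the second case, an underflow occurs if every $\mathsf d$ has outcome $0$ and every $\mathsf t$ has outcome $-1$.

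The expected waste of these letters is thus at least $\ell=\alpha_0\min\{p,1-p,r,1-r\}^{m+1}>0$. Every polled epoch therefore satisfies

$$
\tau\le m+(m+1)\left\lfloor\frac{\tau}{m+1}\right\rfloor\le m+\frac{m+1}{\ell}\,EW_\tau .
$$

If $\Delta_{\rm po}=0$, Lemma 2(b) gives $\rho\le mf$. ∎

## IV. Optimal Policies with Fewer Reports

### A. Optimal loss with sparse polling

Polling can be much rarer than $\rho/m$ if a very small loss is accepted. We use two classical bounds for partial sums $M_i$, $i\le j$, of independent centered variables bounded by $1$ in absolute value, with total variance $V_j$.

- The maximal Bernstein inequality [13] states that $P(\max_{i\le j}|M_i|\ge a)\le2\exp\big(-a^2/(2(V_j+a))\big)$.
- Kolmogorov's converse [14, Thm. 5.2.2] states that $P(M_j>a)\ge\exp\big(-(1+o(1))a^2/(2V_j)\big)$, uniformly as $a^2/V_j\to\infty$ and $a/V_j\to0$.

**Proposition 3.** *Let $m\to\infty$ with $m^2f\to\infty$ and $mf\to0$. Then*

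$$
\Delta_{\rm po}(m,f)=\frac1m\exp\left(-(1+o(1))\frac{m^2f}{8\sigma^2}\right). \tag{7}
$$

*Proof:* Put $y=m^2f/(8\sigma^2)$ and fix $0<\delta<1$.

For the lower bound, cut the word of a polled epoch into $v$-blocks with $v=(1-\delta)\sigma^2/f$. Note that $m\ll v\ll m^2$. Consider a block that starts at level $z$ and has sum $X$.

If $z+EX\ge m/2$, then by (2) the event $X-EX>(1+\delta)m/2$ forces at least $\delta m/2$ overflows. Otherwise, the opposite deviation forces as many underflows. By Kolmogorov's bound, every complete block has expected waste at least

$$
\ell=\frac{\alpha_0\delta m}{2}\exp\left(-(1+o(1))\frac{(1+\delta)^2}{1-\delta}\,y\right).
$$

Since $\tau$ is constant, $V_\tau\le(v+\frac14)(1+EW_\tau/\ell)$. Lemma 2(a) gives

$$
\delta\sigma^2-o(1)\le\left(\frac{v+1/4}{\ell}+s\right)\Delta_{\rm po}.
$$

As $v\le m^2$ and $\delta$ is arbitrary, the lower bound in (7) follows.

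For the upper bound, take $v=(1+\delta)\sigma^2/f$. Use the centering word and poll after its first $v$-block. Let $Y_i=Z_i-c_i=M_i-O_i+U_i$.

An overflow occurs only on a letter $\mathsf d$, so it leaves $Y_i>m/2-1$. It lowers $Y^2$ by $(Y_i+1)^2-Y_i^2\ge m-1$. In the same way an underflow lowers $Y^2$ by at least $m-1$. Hence

$$
Y_i^2+(m-1)(O_i+U_i)-V_i
$$

is a supermartingale.

Let $\theta$ be the first $i$ with $|M_i|\ge m/2$. By the argument for (6), there is no waste up to $\theta$, and so $|Y_\theta|\le m/2+1$. Conditionally on $\theta\le\tau$, the expected number of overflows and underflows in the epoch is therefore at most

$$
\frac{(m/2+1)^2+v+1/4}{m-1}\le\frac m2
$$

for large $m$. Bernstein's inequality now gives $EW_\tau\le m\exp\big(-m^2/(8(v+m))\big)$.

Lemma 3 thus applies with $\beta=m^{-1}\exp\big(-(1+o(1))y/(1+\delta)\big)$. Since $\beta\to0$, the report rate $\hat\sigma^2/v$ is at most $f$ for large $m$. Let $\delta\to0$. ∎

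### B. Optimal loss with rare or no reports

For real $\nu$, define

$$
\chi(\nu)=\tfrac12\big(\nu\coth\nu+(2\alpha-1)\nu\big),\qquad \kappa=\min_\nu\chi(\nu), \tag{8}
$$

with $\chi(0)=\frac12$. Since $\nu\coth\nu\ge\max\{1,|\nu|\}$, the function $\chi$ is positive and tends to infinity with $|\nu|$. So $0<\kappa\le\frac12$.

Let $h_\nu$ be a smooth function on the real line with

$$
h_\nu'(u)=\frac{1-e^{-2\nu u}}{1-e^{-2\nu}}-(1-\alpha),
$$

where the fraction is read as $u$ when $\nu=0$. Then $|h_\nu'|\le1$ on $[0,1]$, and

$$
\tfrac12h_\nu''+\nu h_\nu'=\chi(\nu),\qquad h_\nu'(1)=\alpha,\qquad h_\nu'(0)=-(1-\alpha). \tag{9}
$$

The next lemma, proved in Appendix C, bounds the waste of every word.

**Lemma 5.** *For each $H>0$ there is an integer $J$ with the following property for all $m\ge2J$. For any $J$ consecutive $(Hm^2/J)$-blocks, there is a function $L$ of their outcomes such that their waste, from any starting level, is at least $L$, and*

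$$
EL\ge(\kappa H-6)m,\qquad \operatorname{Var}L\le Hm^2+J/4 .
$$

**Proposition 4.** *Let $m\to\infty$ with $m^2f\to0$. For both kinds of reporting,*

$$
\Delta(m,f)=(1+o(1))\,\frac{\kappa\sigma^2}{m}.
$$

*This asymptotic loss is achieved without any reports.*

*Proof:* For the upper bound, let $\nu$ minimize $\chi$ and put $e_i=EX_i-\nu V_i/m$. Use one infinite word, whose letter $i+1$ is $\mathsf d$ if $e_i<0$ and $\mathsf t$ otherwise. For large $m$ this keeps $|e_i|\le2$.

Let $Y_i=Z_i-e_i$ and $v_i=\operatorname{Var}\xi_i$. Before any overflow or underflow is accounted for, action $i$ changes $Y$ by $\xi_i-E\xi_i+\nu v_i/m$. By Taylor's formula and (9), this changes $mh_\nu(Y/m)$ by $\kappa v_i/m+O(m^{-2})$ in conditional mean. An overflow then subtracts $\alpha+O(1/m)$, and an underflow subtracts $1-\alpha+O(1/m)$.

For fixed $m$, the process $mh_\nu(Y_i/m)$ is bounded. Also, $v_i$ is bounded below. The martingale strong law therefore gives $\limsup W/V\le\kappa/m+O(m^{-2})$. Lemma 3 gives the upper bound.

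For the lower bound, fix $H>7/\kappa$ and take $J$ from Lemma 5. Put $\ell=(\kappa H-6)m$ and $a=Hm^2+J/4$. Divide the word of any epoch into stages of $J$ blocks. Each stage has variance at most $a$.

Condition on the history at the start of a stage that begins before $\tau$. Let $q$ be the conditional probability that the epoch ends before this stage is complete. The waste actually incurred in the stage is at least $L\cdot\mathbf 1\{\text{complete}\}$. By the Cauchy–Schwarz inequality, its conditional mean is at least

$$
(1-q)\ell-\sqrt{aq}\ \ge\ \ell-m-q\,(\ell+a/m).
$$

At most one stage of an epoch is left incomplete. Summing over the stages that begin, we obtain

$$
EV_\tau\le\frac a{\ell-m}\left(EW_\tau+\ell+\frac am\right).
$$

This is the hypothesis of Lemma 2(a), with $A=O(m^2)$ and $B=(1+o(1))mH/(\kappa H-7)$. Since $Af\to0$, we get $\liminf m\Delta\ge\sigma^2(\kappa-7/H)$. Let $H\to\infty$. ∎

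**Remark 2.** The throughput-optimal policies of [1] balance data and energy exactly. The policy above is deliberately unbalanced, by an amount of order $1/m$, unless $\alpha=\frac12$. When $\alpha<\frac12$, an underflow wastes more time than an overflow, so the minimizing $\nu$ is positive and the relay decodes slightly too often.

### C. Reports that consume air time

Suppose that each report suspends the network for $c>0$ slots, with $c$ fixed. The least net loss is then

$$
\mathcal L(m)=\lambda^*-\sup_f\frac{\lambda^*-\Delta(m,f)}{1+cf}.
$$

**Proposition 5.** *As $m\to\infty$,*

$$
\mathcal L_{\rm tr}(m)\sim\frac{4c\lambda^*\sigma^2}{m^2},\qquad \mathcal L_{\rm po}(m)\sim\frac{8c\lambda^*\sigma^2\ln m}{m^2}.
$$

*Proof:* The net loss at rate $f$ is at most $\Delta+c\lambda^*f$ and at least $\max\{\Delta,\ c\lambda^*f/(1+cf)\}$. Fix $0<\delta<1$.

For triggered reporting, $f=4\sigma^2/m^2$ gives the upper bound. If $f\le4(1-\delta)\sigma^2/m^2$, then $\Delta_{\rm tr}=\Omega(1/m)$ by (5). Every larger $f$ costs at least $(4-o(1))(1-\delta)c\lambda^*\sigma^2/m^2$ in air time.

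For polled reporting, let $f_\pm=8(1\pm\delta)\sigma^2(\ln m)/m^2$. By (7), $\Delta_{\rm po}(m,f_\pm)=m^{-2\mp\delta+o(1)}$. So $f_+$ has net loss $(1+o(1))c\lambda^*f_+$. Every $f\le f_-$ loses at least $m^{-2+\delta+o(1)}$, and every $f\ge f_-$ loses at least $(1-o(1))c\lambda^*f_-$. In both cases, let $\delta\to0$. ∎

**Table II: Optimal Report Rates and Losses**

| | Triggered | Polled |
|---|---|---|
| Least report rate for zero loss | $\sim4\sigma^2/m^2$ | exactly $\rho/m$ |
| Loss for $1/m^2\ll f\ll1/m$ | $0$ | $m^{-1}e^{-(1+o(1))m^2f/(8\sigma^2)}$ |
| Loss for $f\ll1/m^2$ | $\sim\kappa\sigma^2/m$ | $\sim\kappa\sigma^2/m$ |
| Net loss at $c$ slots per report | $\sim4c\lambda^*\sigma^2/m^2$ | $\sim8c\lambda^*\sigma^2(\ln m)/m^2$ |

## V. Numerical Results

We evaluate the formulas at the typical parameters of [1]: $p=0.3$, $r=0.9$, $K=10$, and $\Gamma$ uniform on $\{0,\dots,5\}$. Then $\alpha=9/37$, $\rho=16/37$, $\lambda^*\approx0.470$, $\sigma^2\approx0.0681$ and $\kappa\approx0.397$.

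At maximum throughput, the protocol of [1] has D send one ACK every $2.1$ slots on average. Table III shows how rare reports can be at the same throughput. With no feedback, the optimal loss is asymptotically about $0.027/m$ packets per slot.

**Table III: Mean Number of Slots per Report at Throughput $\lambda^*$**

| $m$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Polled (exact optimum) | 2.3 | 4.6 | 11.6 | 23.1 | 46.3 |
| Triggered (guarantee of Proposition 1) | 3.7 | 14.7 | 91.8 | 367 | 1468 |

## VI. Conclusion

For long packets, the throughput found in [1] is the capacity of its network, but most of its feedback can be exchanged for buffer space. With an $m$-packet buffer, the least report rate is exactly $\rho/m$ under polling and asymptotically $4\sigma^2/m^2$ under triggering. We also found the optimal loss for sparse polling, for rare reports, and for reports that consume air time. For $f=x\sigma^2/m^2$ with $0<x<4$, Propositions 1 and 4 show that the triggered loss is $\Theta(1/m)$, but they do not determine its constant.

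## Appendix A: Proof of Lemma 1

Fix the seed, the harvests and the erasures. The run of the code is then a function of the message. Its *schedule* records, for each slot, the mode, whether R transmits, and whether a report is requested after each subslot. There are at most $16^n$ schedules. Fix one. This fixes the path of $Z$, and hence $F$.

Cut time immediately after every overflow and every underflow. Call a segment *exposed* if it ends with an underflow, and *hidden* otherwise. For a message that produces this schedule, list the following packets:

1. every source packet received by D;
2. in each hidden segment, every relay packet received by D;
3. in each exposed segment, every packet decoded by R and erased at D;
4. for each exposed segment that follows a hidden one, the buffer content at its start, counted as $m$ packets.

A hidden segment has no underflow, so item 2 counts its useful deliveries. An exposed segment has no overflow and ends at level $0$. It starts at level $m$ if it follows a hidden segment, and at level $0$ otherwise. So items 3 and 4 count its useful deliveries. The list therefore has exactly $F$ packets, in positions that do not depend on the message.

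We claim that the list determines all observations of D, by induction on time. The past observations of D determine the past reports, and hence the control information of R. Direct receptions are listed, as are relay receptions in hidden segments. In an exposed segment, the initial buffer is blank, or listed, or known from the preceding exposed segment. Every packet that R decodes there appears in item 1 or item 3. So the buffer and the relay's transmissions are determined throughout that segment.

Consequently, at most $2^{bF}$ messages with this schedule are decoded correctly. Summing over the schedules with $F\le k-5n/b$ bounds the probability in the lemma by $16^n2^{bk-5n}/2^{bk}=2^{-n}$. ∎

## Appendix B: Proof of Lemma 4

We use two published results.

- *Mean central limit theorem* [15]. For independent centered $\eta_i$ with total variance $v$, the $L^1$ distance between the distribution function of $\sum\eta_i/\sqrt v$ and the standard normal one is at most $v^{-3/2}\sum E|\eta_i|^3$.
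- *Anderson's inequality* [16]. If $\zeta$ is a centered Gaussian vector and $\mathcal K$ is a convex set symmetric about the origin, then $P(\zeta+u\in\mathcal K)\le P(\zeta\in\mathcal K)$ for every vector $u$.

Our centered outcomes are bounded by $1$, and $\sqrt{v+1/4}-\sqrt v\le\frac12$. The first result and the quantile coupling therefore give the following fact.

**(C)** The centered sums of consecutive $v$-blocks can be coupled with i.i.d. $\mathcal N(0,v)$ variables so that each difference has mean absolute value at most $2$.

Fix $\delta>0$ and cut the word into $\delta m^2$-blocks. Let $T$ be the index of the first block at whose end $X\notin I$. Then $V_\theta\le(\delta m^2+\frac14)T$.

Put $a=w/2+\delta$. Let $T_*$ be the exit time from $[-a,a]$ of a random walk that starts at $0$ and has $\mathcal N(0,\delta)$ steps. Let $q_j$ be the supremum of $P(T>j)$ over all words and intervals.

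After division by $m$, the total coupling error over $j$ blocks exceeds $\delta$ with probability at most $2j/(\delta m)$. Outside that event, $T>j$ places the first $j$ positions of the Gaussian walk in a fixed translate of $[-a,a]^j$. Anderson's inequality gives

$$
q_j\le P(T_*>j)+\frac{2j}{\delta m}.
$$

Conditioning on the first $i$ blocks shows that $q_{i+j}\le q_iq_j$. Choose $j_0$ with $P(T_*>j_0)<\frac12$. For large $m$ we then have $q_j\le2^{-\lfloor j/j_0\rfloor}$ for all $j$. By dominated convergence,

$$
\limsup_{m\to\infty}\ \sup\ \frac{EV_\theta}{m^2}\ \le\ \delta\,ET_*=:t_\delta<\infty,
$$

where the supremum is over words and intervals.

By Wald's identity, $t_\delta$ is the mean square of the Gaussian walk at its exit. The overshoot is at most the size of the last step. The fourth moment of that step is at most the expected sum of the fourth powers of all steps, which is $3\delta^2ET_*=3\delta t_\delta$. Hence $\sqrt{t_\delta}\le a+(3\delta t_\delta)^{1/4}$. It follows that $\limsup_{\delta\to0}t_\delta\le w^2/4$. ∎

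## Appendix C: Proof of Lemma 5

For $y\in\mathbb R^J$, define

$$
\Phi(y)=\max_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sum_{j\in I}y_j-1\Big),\qquad \Psi(y)=\Phi(y)-(1-\alpha)\sum_jy_j,
$$

where $\mathcal I$ ranges over families of disjoint intervals of indices, including the empty family. The function $\Phi$ is convex, with slope in $[0,1]$ in each coordinate. So $\Psi$ is convex and $1$-Lipschitz in each coordinate.

For a concatenation $yy'$, splitting one interval shows that

$$
\Phi(y)+\Phi(y')\le\Phi(yy')\le\Phi(y)+\Phi(y')+1 .
$$

Hence a cyclic shift of the coordinates changes $\Psi$ by at most $1$.

*Definition of $L$.* Let $my_j$ be the sum of the outcomes in block $j$. By (2), the number of overflows in any interval of actions is at least the sum of its outcomes minus $m$. Thus $O\ge m\Phi(y)$. Equation (2) also gives $O-U\le m\sum_jy_j+m$. Therefore

$$
W=O-(1-\alpha)(O-U)\ \ge\ m(\Psi(y)-1)=:L .
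$$

The function $L$ is $1$-Lipschitz in each outcome. The Efron–Stein inequality gives $\operatorname{Var}L\le\sum_i\operatorname{Var}\xi_i\le Hm^2+J/4$.

*Reduction to constant drift.* Let $\zeta$ have i.i.d. $\mathcal N(0,H/J)$ coordinates, and define the convex function

$$
\psi_J(\nu)=E\,\Psi\big(\zeta+(\nu H/J)\mathbf 1\big).
$$

By (C), $E\Psi(y)\ge E\Psi(\zeta+Ey)-2J/m$. The law of $\zeta$ is invariant under cyclic shifts, and the average of the cyclic shifts of $Ey$ is a constant vector. By Jensen's inequality, $E\Psi(\zeta+Ey)\ge\inf_\nu\psi_J(\nu)-1$. For $m\ge2J$ we conclude that

$$
EL\ge m\big(\inf_\nu\psi_J(\nu)-3\big). \tag{10}
$$

*The Brownian limit.* Let $\tilde X$ be a Brownian motion on $[0,H]$ with drift $\nu$ and unit variance. Let $\tilde Z=\tilde X-\tilde O+\tilde U$ be its two-sided reflection in $[0,1]$, started at $0$ [17]. Here $\tilde O$ and $\tilde U$ are continuous and nondecreasing, and grow only when $\tilde Z=1$ and $\tilde Z=0$, respectively.

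Apply $\Phi$ to the increments of $\tilde X$ over $J=2^i$ equal intervals. The result is nondecreasing in $i$, and is at most $\tilde O_H$ by the argument used for $O$.

To see that it converges to $\tilde O_H$, consider the finitely many passages of $\tilde Z$ from $0$ to $1$. For each, let $t_0$ be the last time at $0$ before the passage. Let $t_1$ be the last time at $1$ before the next visit to $0$, or up to $H$ if there is no such visit. Then

$$
\tilde X_{t_1}-\tilde X_{t_0}-1=\tilde O_{t_1}-\tilde O_{t_0}.
$$

These disjoint intervals carry all the growth of $\tilde O$, and their endpoints can be approximated by grid points.

By monotone convergence, $\psi_J(\nu)$ increases to $\psi(\nu)=E\tilde O_H-(1-\alpha)\nu H$. Itô's formula and (9) give

$$
E\big[\alpha\tilde O_H+(1-\alpha)\tilde U_H\big]=\chi(\nu)H-E\big[h_\nu(\tilde Z_H)-h_\nu(0)\big].
$$

The last expectation is at most $1$ in absolute value, and $\nu H=E[\tilde Z_H+\tilde O_H-\tilde U_H]$. So $\psi$ is finite and $\psi(\nu)\ge\chi(\nu)H-2$.

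The convex functions $\psi_J$ converge pointwise, hence uniformly on compact sets, and $\psi(\nu)\to\infty$ as $|\nu|\to\infty$. Their infima therefore converge to $\inf\psi\ge\kappa H-2$. Choose $J$ with $\inf\psi_J\ge\kappa H-3$, and apply (10). ∎
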